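\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{hyp}{Hypothesis}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}
\newcommand{\bpf}[1][]{\noindent{\sc Proof#1} : }
\newcommand{\epf}{\hfill$\square$\vspace{.4cm}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\h}{\mathcal{H}}
\newcommand{\x}{\mathcal{X}}
\newcommand{\y}{\mathcal{Y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\bs}{\bar\sigma}
\renewcommand{\theenumi}{\roman{enumi}}
\renewcommand{\labelenumi}{(\theenumi)}

\begin{document}

\title{The Exact Minimax Regret of Online Learning\\ with Operator-valued Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the cumulative regularized error of online learning in the reproducing kernel Hilbert space of a bounded operator-valued kernel. Audiffren and Kadri bounded its excess over the batch optimum by $O(\sqrt m)$ after $m$ examples, with a restriction on the regularization parameter $\lambda$ for least squares. Logarithmic bounds follow from strong convexity. We determine the best possible bound exactly, for every $m$, every $\lambda>0$ and every output space. The result covers the least squares, Huber, $\varepsilon$-insensitive, hinge, squared hinge and logistic losses. The minimax value solves a dynamic program with one real state variable. It is attained by a gradient algorithm, DONORMA, whose updates cost the same as those of ONORMA. We also expand the value up to an additive $o(1)$, and find that the expansion sees the loss only through two derivatives at the zero prediction.
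\end{abstract}

\section{Introduction}

We are concerned with learning a function $f:\x\to\y$, where $\y$ is a Hilbert space, from examples that arrive one at a time. Operator-valued kernels provide hypothesis spaces for this task \citep{micchelli05}. To avoid inverting block kernel matrices, \citet{AK13} adapted the NORMA algorithm of \citet{KSW04} to these kernels, under the name ONORMA. Their main theorem bounds the regret, that is, the cumulative regularized error minus that of the best fixed function, by $O(\sqrt m)$. It assumes $\|K(x,x)\|_{op}\le\kappa^2$ and either a convex $\sigma$-Lipschitz loss, or the least squares loss with labels of norm at most $C_y$ and $\lambda>2\kappa^2$. We ask for the smallest bound that can stand in such a theorem.

The order in $m$ is known. The regularized error is strongly convex, so logarithmic regret is achievable \citep{HAK07,KS08,pegasos}, and for Lipschitz losses the leading term can be taken to be $\frac{\sigma^2\kappa^2}{2\lambda}\log m$ \citep{xiao10}. Exact values are known for mean estimation games \citep{TW00,AABR09,KMB14}, and when the opponent may choose any strongly convex function with bounded gradients \citep{ABRT08}. A recent preprint studies minimax step sizes for projected gradient descent in games of the latter type \citep{ogd27}. These results do not give the value for a prescribed loss, which offers the opponent fewer moves and need not be Lipschitz. For unregularized least squares, tight bounds for gradient descent go back to \citet{CLW96}. Exact strategies are known when the inputs are given in advance \citep{BKMTW15} or obey a covariate budget \citep{MB18}. Kernel-dependent rates for that problem can be found in \citet{JGR19}.

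To our knowledge, the minimax regret of online ridge regression, support vector machines or regularized logistic regression with arbitrary bounded inputs has not been determined, even for scalar outputs. Our contributions are the following:
\begin{itemize}
\item we give a damped variant of ONORMA, called DONORMA, with a cumulative error bound for all convex losses and all $\lambda>0$ (Theorem~\ref{th:upper});
\item we prove that, for the standard regression and classification losses, the optimized bound \emph{equals} the minimax regret at every horizon (Theorem~\ref{th:exact}, the main result);
\item we expand this value up to $o(1)$, and give explicit parameters that attain its leading term without knowledge of the horizon (Theorem~\ref{th:explicit}).
\end{itemize}
For the logistic loss, the leading constant is a quarter of the one given by the Lipschitz theory. For least squares it is $\kappa^2C_y^2/(2\lambda)$ for all $\lambda>0$, whereas bounding the gradients on a ball of radius $C_y/\sqrt\lambda$ gives order $\lambda^{-2}$ as $\lambda\to0$.

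Several ingredients are borrowed. The upper bound is a primal-dual argument in the manner of \citet{KS08}. Fractional dual steps appear in \citet{SZ13}. Without damping, our recursion is that of \citet{TW00}. Opponents who move orthogonally to the learner were used by \citet{ABRT08} and \citet{MO14}. The new step is to turn the optimality conditions for the damping factors into a sequence of examples on which no learner does better.

\section{Overview of the problem}

\textbf{Notation.} Let $\x$ be a set and $\y\ne\{0\}$ a real Hilbert space of any dimension. Let $\h\subset\y^\x$ be the reproducing kernel Hilbert space of an operator-valued kernel $K$. We write $K_xg=K(\cdot,x)g$, so that
\[
\ip{f}{K_xg}_\h=\ip{f(x)}{g}_\y,\qquad \|K_xg\|_\h^2=\ip{g}{K(x,x)g}_\y .
\]
Labels belong to a fixed set. The loss $\ell(z,y)\ge0$ is convex and continuous in $z\in\y$, with conjugate $\ell^*(g,y)=\sup_z\{\ip gz-\ell(z,y)\}$. For $\lambda>0$ we put
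\[
R_{inst}(f,x,y)=\ell(f(x),y)+\tfrac\lambda2\|f\|_\h^2 .
\]

\noindent\textbf{Online learning.} At time $t$ the learner chooses $f_{t-1}\in\h$ from the first $t-1$ examples, and then receives $(x_t,y_t)$. Its regret is
\[
\Reg_m=\sum_{t=1}^mR_{inst}(f_{t-1},x_t,y_t)-\min_{f\in\h}\sum_{t=1}^mR_{inst}(f,x_t,y_t).
\]
Up to the indexing of the iterates, $\Reg_m/m$ is the quantity bounded in Theorem~1 of \citet{AK13}. The minimax regret $V_m(K)$ is the infimum over all learners of the supremum of $\Reg_m$ over all sequences of examples. These learners know $K,\ell,\lambda,m$ and have unlimited computing power.

\section{DONORMA}

A \emph{schedule} consists of damping factors $\nu_1,\dots,\nu_m\in[0,1]$ and numbers $c_1,\dots,c_m$ such that
\begin{equation}\label{eq:schedule}
c_m\ge\frac1{\lambda m},\qquad c_{t-1}\ge c_t+\lambda\nu_t^2c_t^2\quad(2\le t\le m).
\end{equation}
We call it \emph{tight} if all these relations are equalities, and then also set $c_0=c_1+\lambda\nu_1^2c_1^2$. A tight schedule is determined by $\nu$. It satisfies $1/c_t-1/c_{t-1}\le\lambda$, and therefore
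\begin{equation}\label{eq:ct}
c_t\le 1/(\lambda t)\qquad(1\le t\le m).
\end{equation}

\begin{center}
\begin{tabular}{l}
\hline
\textbf{Algorithm 1}\quad DONORMA\\
\hline
\textbf{Input:} a schedule $(\nu_t,c_t)$ and a loss $\ell$\\
\textbf{Initialization:} $S_0=0\in\h$\\
\textbf{At time $t$:}\\
\quad 1. \textbf{Predict} with $f_{t-1}=\nu_tc_tS_{t-1}$\\
\quad 2. \textbf{Receive} $(x_t,y_t)$ and take $g_t\in\partial_z\ell(f_{t-1}(x_t),y_t)$\\
\quad 3. \textbf{Update} $S_t=S_{t-1}-\nu_tK_{x_t}g_t$\\
\hline
\end{tabular}
\end{center}

When $\nu_t>0$ and $t<m$, this reads
\[
f_t=\frac{\nu_{t+1}c_{t+1}}{\nu_tc_t}\,f_{t-1}-\nu_t\nu_{t+1}c_{t+1}\,K_{x_t}g_t .
\]
It is the ONORMA update, except that the shrinkage of the old coefficients is no longer tied to the learning rate.

\medskip
\noindent\textbf{Cumulative Error Bound.} For $c>0$ and $\nu\in[0,1]$, define
\[
\Delta(c,\nu)=\sup\Big\{\ell^*(\nu g,y)-\ell^*(g,y)+\tfrac c2\nu^2\|g\|^2\Big\},
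\]
where the supremum runs over all labels $y$ and all $g$ with $\ell^*(g,y)<\infty$. Set
\begin{equation}\label{eq:W}
W_m=\inf_{\nu\in[0,1]^m}\ \sum_{t=1}^m\Delta(\kappa^2c_t,\nu_t),\qquad
c_m=\frac1{\lambda m},\quad c_{t-1}=c_t+\lambda\nu_t^2c_t^2 .
\end{equation}
The upper bound needs only the first of the following hypotheses.

\begin{hyp}\label{hyp:K}
$\sup_x\|K(x,x)\|_{op}\le\kappa^2$, with $\kappa>0$.
\end{hyp}

\begin{hyp}\label{hyp:form}
The loss has one of two forms.
\begin{enumerate}
\item Regression: the labels form the ball $\|y\|\le C_y$, and $\ell(z,y)=\omega(\|z-y\|)$ with $\omega$ convex, nondecreasing and $\omega(0)=0$. We then put $\varphi(v)=\omega(|C_y-v|)$.
\item Classification: the labels are unit vectors, and $\ell(z,y)=\varphi(\ip zy)$ with $\varphi$ convex, nonincreasing and $\inf\varphi=0$.
\end{enumerate}
In both cases $\varphi(0)>0$.
\end{hyp}

Under this hypothesis we introduce the concave function
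\[
h(p)=\inf_{v\in\R}\{\varphi(v)+pv\},\qquad\text{so that}\qquad\varphi(v)=\sup_{p\in\R}\{h(p)-pv\}.
\]
It satisfies $h(0)=0$ and $h\le0$ on $(-\infty,0]$, hence $\sup_{p\ge0}h(p)=\varphi(0)$.

\begin{hyp}\label{hyp:shape}
The set $I=\{p\ge0:h(p)>-\infty\}$ is either $[0,\sigma]$ or $[0,\infty)$, in which case we put $\sigma=\infty$. The function $h$ is continuous on $I$ and $C^1$ inside $I$. With $\chi(p)=p\,h'(p)$, the map $q\mapsto\chi(\sqrt q)$ is strictly concave on $(0,\sigma^2)$.
\end{hyp}

The following losses satisfy Hypotheses~\ref{hyp:form} and~\ref{hyp:shape}.
\begin{center}
\begin{tabular}{lll}
\hline
Loss & $h(p)$ & $I$\\
\hline
least squares, $\frac12\|z-y\|^2$ & $C_yp-p^2/2$ & $[0,\infty)$\\
$\frac1k\|z-y\|^k$, $1<k<2$, $k'=\frac{k}{k-1}$ & $C_yp-p^{k'}/k'$ & $[0,\infty)$\\
Huber, with threshold $\sigma$ & $C_yp-p^2/2$ & $[0,\sigma]$\\
$(\|z-y\|-\varepsilon)_+$, $0\le\varepsilon<C_y$ & $(C_y-\varepsilon)p$ & $[0,1]$\\
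hinge, $(1-v)_+$ & $p$ & $[0,1]$\\
squared hinge, $\frac12(1-v)_+^2$ & $p-p^2/2$ & $[0,\infty)$\\
logistic, $\log(1+e^{-v})$ & $-p\log p-(1-p)\log(1-p)$ & $[0,1]$\\
\hline
\end{tabular}
\end{center}
In all rows but the last, $\chi(\sqrt q)$ is a positive multiple of $\sqrt q$ minus a convex function. For the logistic loss, $\chi'(p)/p$ is strictly decreasing because
\[
p\chi''(p)-\chi'(p)=\log\frac p{1-p}-\frac p{(1-p)^2}<0 .
\]

\begin{theorem}\label{th:upper}
Under Hypothesis~\ref{hyp:K}, for every $\lambda>0$, every schedule and every sequence of examples, Algorithm~1 satisfies
\[
\Reg_m\le\sum_{t=1}^m\Delta(\kappa^2c_t,\nu_t).
\]
\end{theorem}

\begin{theorem}\label{th:exact}
Assume Hypotheses~\ref{hyp:form} and~\ref{hyp:shape}, and let $m\ge1$ and $\lambda>0$. The infimum in \eqref{eq:W} is attained. With a minimizing schedule, Algorithm~1 has $\Reg_m\le W_m$ for every kernel satisfying Hypothesis~\ref{hyp:K}. For the kernel $K(x,x')=\kappa^2\ip x{x'}\,\mathrm{Id}_\y$ on the unit ball of a Hilbert space of dimension at least $m+1$,
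\[
V_m(K)=W_m .
\]
\end{theorem}

Thus $W_m$ is the smallest regret bound that any algorithm can guarantee under Hypothesis~\ref{hyp:K}. For example,
\begin{equation}\label{eq:examples}
\Delta(c,\nu)=\frac{C_y^2(1-\nu)^2}{2\,(1-(1+c)\nu^2)}\ \ \text{(least squares)},\qquad
\Delta(c,\nu)=1-\nu+\frac{c\nu^2}2\ \ \text{(hinge)},
\end{equation}
where the first expression is read as $+\infty$ if $(1+c)\nu^2\ge1$. Both follow from \eqref{eq:scalar} below. For an arbitrary $\sigma$-Lipschitz loss, $\Delta(c,1)\le c\sigma^2/2$. Taking $\nu_t=1$ and $c_t=1/(\lambda t)$ in Theorem~\ref{th:upper} then recovers the classical bound $\frac{\sigma^2\kappa^2}{2\lambda}(1+\log m)$.

\medskip
\bpf[ of Theorem~\ref{th:upper}] Let $z_t=f_{t-1}(x_t)=\nu_tc_tS_{t-1}(x_t)$. The reproducing property gives
\[
\tfrac{c_t}2\|S_t\|^2\le\tfrac{c_t}2\|S_{t-1}\|^2-\ip{g_t}{z_t}+\tfrac{\kappa^2c_t}2\nu_t^2\|g_t\|^2 .
\]
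Since $g_t$ is a subgradient, $\ell(z_t,y_t)=\ip{g_t}{z_t}-\ell^*(g_t,y_t)$. Adding these relations and using \eqref{eq:schedule}, we get
\[
R_{inst}(f_{t-1},x_t,y_t)+\tfrac{c_t}2\|S_t\|^2
\le\tfrac{c_{t-1}}2\|S_{t-1}\|^2-\ell^*(g_t,y_t)+\tfrac{\kappa^2c_t}2\nu_t^2\|g_t\|^2 ,
\]
where the first term on the right is absent for $t=1$. On the other hand, for every $f\in\h$, Fenchel's inequality at $\nu_tg_t$ yields
\begin{align*}
\sum_tR_{inst}(f,x_t,y_t)&\ge-\ip{S_m}f+\tfrac{\lambda m}2\|f\|^2-\sum_t\ell^*(\nu_tg_t,y_t)\\
&\ge-\tfrac{c_m}2\|S_m\|^2-\sum_t\ell^*(\nu_tg_t,y_t).
\end{align*}
Sum the previous inequality over $t$ and subtract this one. \epf

The proof of Theorem~\ref{th:exact} rests on two propositions. The first describes an optimal schedule, and the second converts it into inputs. In all remaining proofs we assume Hypotheses~\ref{hyp:form} and~\ref{hyp:shape}. We also take $\kappa=1$, which amounts to replacing $(K,\lambda,c_t)$ by $(K/\kappa^2,\lambda/\kappa^2,\kappa^2c_t)$.

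We start with two observations. First, $\Delta$ is a one-dimensional supremum:
\begin{equation}\label{eq:scalar}
\Delta(c,\nu)=\sup_{p\in I}F(p;c,\nu),\qquad F(p;c,\nu)=h(p)-h(\nu p)+\tfrac c2\nu^2p^2 .
\end{equation}
Indeed, in regression, put $\omega^*(p)=\sup_{r\ge0}\{pr-\omega(r)\}$. Then $\ell^*(g,y)=\ip gy+\omega^*(\|g\|)$ and $h(p)=C_yp-\omega^*(p)$ for $p\ge0$. Maximizing over $y$ gives \eqref{eq:scalar} with $p=\|g\|$. In classification, $\ell^*(g,y)$ is finite exactly when $g=-py$ with $p\in I$, and then equals $-h(p)$.

Second, we choose a compact interval $[0,\bs]\subset I$ on which to work. If $h'$ takes a negative value, let $\bs$ be an interior point of $I$ with $h'(\bs)<0$. Otherwise let $\bs=\sigma$. In the latter case $\sigma<\infty$: a nonnegative strictly concave function on $(0,\infty)$ is increasing, so $\sigma=\infty$ would give $h'(p)\ge\chi(1)/p>0$ for $p\ge1$, contrary to $h\le\varphi(0)$. In both cases $h$ attains its maximum in $(0,\bs]$. Moreover $\chi$ extends continuously to $[0,\bs]$, with $\chi(0)=0$ because $0\le\chi\le h$ near $0$. By construction,
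\begin{equation}\label{eq:bar}
\chi(\bs)\ge0\quad\Longrightarrow\quad\bs=\sigma .
\end{equation}

\begin{proposition}\label{prop:kkt}
There are a minimizer $\nu\in(0,1]^m$ of \eqref{eq:W} and numbers $p_t\in(0,\bs]$ with the following properties. Put $s_0=0$, and define nonnegative numbers by
\begin{gather*}
\alpha_t=\nu_tp_t,\qquad s_t^2=(1+2\lambda\nu_t^2c_t)s_{t-1}^2+\alpha_t^2,\qquad r_t=\nu_tc_ts_{t-1},\\
v_t=c_t\alpha_t+\lambda r_t^2/\alpha_t,\qquad v'_t=\lambda r_t^2/p_t .
\end{gather*}
Then, for every $t$:
\begin{enumerate}
\item $\Delta(c_t,\nu_t)=h(p_t)-h(\alpha_t)+c_t\alpha_t^2/2$;
\item $\chi(\alpha_t)\ge c_t\alpha_t^2+\lambda r_t^2$, with equality if $\alpha_t<\sigma$;
\item $\chi(p_t)\ge\lambda r_t^2$, with equality if $p_t<\sigma$;
\item $-\alpha_t\in\partial\varphi(v_t)$ and $-p_t\in\partial\varphi(v_t')$. In particular, $\varphi(v_t)=h(\alpha_t)-\alpha_tv_t$.
\end{enumerate}
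\end{proposition}

\bpf Let $\bar\Delta(c,\nu)=\max_{0\le p\le\bs}F(p;c,\nu)$. This function is continuous, and Lipschitz in $c$. Let $\nu$ minimize $\bar W(\nu)=\sum_t\bar\Delta(c_t,\nu_t)$ over tight schedules.

\emph{No $\nu_t$ vanishes.} Concavity gives $h(\epsilon p)\ge\epsilon h(p)$ for $\epsilon\in[0,1]$. Hence
\[
\bar\Delta(c,\epsilon)\le(1-\epsilon)\varphi(0)+O(\epsilon^2),\qquad\text{while}\quad\bar\Delta(c,0)=\varphi(0).
\]
Raising $\nu_t$ from $0$ to $\epsilon$ leaves $c_t,\dots,c_m$ unchanged and moves the other $c_j$ by $O(\epsilon^2)$. For small $\epsilon$ it would therefore decrease $\bar W$.

\emph{Differentiability.} For a scalar $0<\nu<1$,
\[
F(\sqrt q;c,\nu)=\int_\nu^1\chi(\tau\sqrt q)\,\frac{d\tau}\tau+\frac c2\nu^2q
\]
is strictly concave in $q$. For $\nu=1$ it equals $cq/2$. In both cases $F$ has a unique maximizer $p(c,\nu)$ in $[0,\bs]$, which by compactness depends continuously on $(c,\nu)$. This maximizer is positive, since $F$ vanishes at $0$ and is positive at a maximizer of $h$. The partial derivatives
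\[
\partial_cF=\tfrac12\nu^2p^2,\qquad \partial_\nu F=\big(c\nu^2p^2-\chi(\nu p)\big)/\nu
\]
are jointly continuous. An increment of $\bar\Delta$ lies between the increments of $F$ at the old and at the new maximizer. So $\bar\Delta$ is $C^1$ on $(0,\infty)\times(0,1]$, and its derivatives are those above at $p=p(c,\nu)$.

\emph{Optimality conditions.} Set $p_t=p(c_t,\nu_t)$. View $\sum_{j\le t}\bar\Delta(c_j,\nu_j)$ as a function of $c_t$ and $\nu_1,\dots,\nu_t$. Since $\partial c_{t-1}/\partial c_t=1+2\lambda\nu_t^2c_t$, its derivative in $c_t$ is $s_t^2/2$, by induction on $t$. Since $\partial c_{t-1}/\partial\nu_t=2\lambda\nu_tc_t^2$, we obtain
\[
\nu_t\frac{\partial\bar W}{\partial\nu_t}=c_t\alpha_t^2-\chi(\alpha_t)+\lambda r_t^2 .
\]
At the minimizer this is nonpositive, and it is zero if $\nu_t<1$.

If $\nu_t=1$, then $\alpha_t=p_t=\bs$ and $\chi(\bs)\ge c_t\alpha_t^2+\lambda r_t^2$. By \eqref{eq:bar}, $\bs=\sigma$, and (ii) and (iii) hold. If $\nu_t<1$, then (ii) holds with equality, so
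\[
p_t\,\partial_pF(p_t;c_t,\nu_t)=\chi(p_t)-\chi(\alpha_t)+c_t\alpha_t^2=\chi(p_t)-\lambda r_t^2 .
\]
This is zero if $p_t<\bs$. It is nonnegative if $p_t=\bs$, and then $\bs=\sigma$ by \eqref{eq:bar}. This proves (iii).

We have also shown that either $\bs=\sigma$ or $0<p_t<\bs$. By concavity in $q$, $p_t$ then maximizes $F$ over all of $I$, which gives (i). Since $\bar\Delta\le\Delta$ everywhere, with equality along our schedule, $\nu$ also minimizes \eqref{eq:W}.

Finally, (ii) says that $v_t=h'(\alpha_t)$ if $\alpha_t<\sigma$, and that $v_t\le h'(\sigma-)$ if $\alpha_t=\sigma$. Either way $v_t$ is a supergradient of $h$ at $\alpha_t$. By (iii), $v_t'$ is likewise a supergradient at $p_t$. Conjugacy gives (iv). \epf

The numbers $s_t^2$ arose as derivatives of the upper bound. We now realize them as squared lengths of vectors. The delicate point is that the required inputs fit in the unit ball.

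\begin{proposition}\label{prop:geometry}
The numbers $a_t=\lambda r_t/p_t$ lie in $[0,1]$. Given orthonormal vectors $e_1,\dots,e_m$, define $x_1=e_1$ and
\[
T_t=\sum_{j\le t}\alpha_jx_j,\qquad u_t=c_tT_t,\qquad x_t=a_t\frac{T_{t-1}}{s_{t-1}}+\sqrt{1-a_t^2}\;e_t\quad(t\ge2).
\]
Then $\|x_t\|=1$, $\|T_t\|=s_t$, and
\begin{equation}\label{eq:u}
u_t=u_{t-1}+c_t\alpha_t\sqrt{1-a_t^2}\;e_t,\qquad \ip{u_t}{x_j}=v_j\quad(j\le t).
\end{equation}
\end{proposition}

\bpf Note that $s_t\ge\alpha_t>0$ for $t\ge1$. The claims for $t=1$ follow from $r_1=a_1=0$ and $u_0=0$. Let $t\ge2$, and assume the claims up to $t-1$.

We first show that $a_t\le1$. Let $M=\|u_{t-1}\|=c_{t-1}s_{t-1}$, so that $0<r_t\le M$. By \eqref{eq:u} and \eqref{eq:ct},
\[
M^2=c_{t-1}\sum_{j<t}\alpha_jv_j\le\frac1\lambda\max_{j<t}\alpha_jv_j .
\]
Choose $j$ attaining the maximum. We have $v_j=\ip{u_{t-1}}{x_j}\le M$, and $\chi(\alpha_j)\ge\alpha_jv_j$ by Proposition~\ref{prop:kkt}(ii). Therefore
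\[
\alpha_j\ge\lambda M\ge\lambda r_t,\qquad \chi(\alpha_j)\ge\lambda M^2\ge\lambda r_t^2 .
\]
Suppose that $p_t<\alpha_j$. Then $\alpha_t\le p_t<\sigma$, so the equality cases of Proposition~\ref{prop:kkt} give
\[
\chi(\alpha_t)>\chi(p_t)=\lambda r_t^2,\qquad \chi(\alpha_j)\ge\chi(p_t).
\]
In particular $\alpha_t<p_t<\alpha_j$, and these inequalities contradict the concavity of $q\mapsto\chi(\sqrt q)$. Hence $p_t\ge\alpha_j\ge\lambda r_t$, that is, $a_t\le1$.

The vector $e_t$ is orthogonal to $x_1,\dots,x_{t-1}$, so $\|x_t\|=1$. Since $\alpha_ta_t=\lambda\nu_t^2c_ts_{t-1}$,
\[
\|T_t\|^2=s_{t-1}^2+2\alpha_ta_ts_{t-1}+\alpha_t^2=s_t^2
\]
and
\[
T_t=(1+\lambda\nu_t^2c_t)\,T_{t-1}+\alpha_t\sqrt{1-a_t^2}\;e_t .
\]
Multiplying by $c_t$ and using tightness gives the first part of \eqref{eq:u}. It follows that $\ip{u_t}{x_j}=\ip{u_{t-1}}{x_j}=v_j$ for $j<t$. Lastly, $\ip{u_t}{x_t}=c_t(a_ts_{t-1}+\alpha_t)=v_t$. \epf

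\bpf[ of Theorem~\ref{th:exact}] Attainment is part of Proposition~\ref{prop:kkt}, and the upper bound is Theorem~\ref{th:upper}. It remains to force regret $W_m$ on an arbitrary learner.

For the linear kernel, $\h$ consists of the maps $f(x)=Ax$, with the Hilbert--Schmidt norm of $A$. Fix a unit vector $e\in\y$, taken to be a label in classification. The opponent always uses the label $y=C_ye$ in regression, and $y=e$ in classification. For $w=A^*e$ we have
\begin{equation}\label{eq:reduce}
R_{inst}(f,x,y)\ge\varphi(\ip wx)+\tfrac\lambda2\|w\|^2,
\end{equation}
with equality if $f=\ip w\cdot\,e$.

Let $w_{t-1}$ be the vector associated with the learner's $f_{t-1}$. The opponent chooses a unit vector $e_t$ orthogonal to $e_1,\dots,e_{t-1}$ and to $w_{t-1}$, which is possible in dimension at least $m+1$. It then plays the input $x_t$ of Proposition~\ref{prop:geometry}, so that $\ip{w_{t-1}}{x_t}\le a_t\|w_{t-1}\|$. By \eqref{eq:reduce} and the definition of $h$,
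\[
R_{inst}(f_{t-1},x_t,y)\ge h(p_t)-p_ta_t\|w_{t-1}\|+\tfrac\lambda2\|w_{t-1}\|^2\ge h(p_t)-\tfrac\lambda2r_t^2 .
\]

Compare with $f=\ip{u_m}\cdot\,e$. By \eqref{eq:u}, $\sum_t\alpha_tv_t=\ip{u_m}{T_m}=c_ms_m^2$. Also $\lambda m\|u_m\|^2=c_ms_m^2$. Proposition~\ref{prop:kkt}(iv) now gives
\[
\sum_tR_{inst}(f,x_t,y)=\sum_t\varphi(v_t)+\tfrac12c_ms_m^2=\sum_th(\alpha_t)-\tfrac12c_ms_m^2 .
\]
The recursions for $c_t$ and $s_t$ imply $c_ts_t^2-c_{t-1}s_{t-1}^2=c_t\alpha_t^2+\lambda r_t^2$. Consequently
\begin{align*}
\Reg_m&\ge\sum_t\Big(h(p_t)-h(\alpha_t)-\tfrac\lambda2r_t^2\Big)+\tfrac12c_ms_m^2\\
&=\sum_t\Big(h(p_t)-h(\alpha_t)+\tfrac12c_t\alpha_t^2\Big)=W_m,
\end{align*}
by Proposition~\ref{prop:kkt}(i). \epf

\noindent\textbf{Complexity analysis.} Let $\dim\y=d<\infty$. Step $t$ evaluates one kernel expansion and appends one coefficient to it. This takes $O(td^2)$ operations, as for ONORMA without truncation. The optimal schedule depends neither on the data nor on $d$, and depends on $K$ only through $\kappa$. It is found beforehand from the scalar dynamic program
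\[
J_0=0,\qquad J_t(c)=\inf_{0\le\nu\le1}\big\{\Delta(\kappa^2c,\nu)+J_{t-1}(c+\lambda\nu^2c^2)\big\},
\]
for which $W_m=J_m(1/(\lambda m))$. Theorem~\ref{th:upper} allows inequalities in \eqref{eq:schedule}, so it also applies to schedules computed by rounding $c$ upwards on a grid.

\section{Explicit bounds}

We now evaluate $W_m$. For $c>0$, put
\[
D(c)=\varphi(0)-\min_v\Big\{\varphi(v)+\frac{v^2}{2c}\Big\}.
\]
Apply Proposition~\ref{prop:kkt} with $m=1$ and $\lambda=1/c$, and call the resulting damping factor $\nu^\circ(c)$. Here $v_1'=0$ and $v_1=c\alpha_1$. Part (iv) shows that $h(p_1)=\varphi(0)$, and that $v_1$ attains the minimum above, with value $h(\alpha_1)-c\alpha_1^2/2$. Part (i) then gives
\begin{equation}\label{eq:D}
\min_\nu\Delta(c,\nu)=\Delta(c,\nu^\circ(c))=D(c).
\end{equation}
For least squares, $\nu^\circ(c)=1/(1+c)$ and $D(c)=C_y^2c/(2+2c)$.

\begin{theorem}\label{th:explicit}
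Assume Hypotheses~\ref{hyp:K}--\ref{hyp:shape}, and write $L=\log(1+\lambda m/\kappa^2)$.
\begin{enumerate}
\item With $c_t=1/(\lambda t)$ and $\nu_t=\nu^\circ(\kappa^2c_t)$, Algorithm~1 satisfies
\[
\Reg_m\le\sum_{t=1}^mD\Big(\frac{\kappa^2}{\lambda t}\Big)\qquad\text{for all }m .
\]
The right side is at most $\frac{\kappa^2C_y^2}{2\lambda}L$ for least squares, and at most $\frac{\kappa^2}{8\lambda}(1+\log m)$ for the logistic loss.
\item If $\varphi$ is $C^2$ near $0$, then for fixed $\lambda$, as $m\to\infty$,
\[
W_m=\frac{\kappa^2\varphi'(0)^2}{2\lambda}\left[\log m-\log\log m-\log\Big(1+\frac{2\kappa^2\varphi''(0)}\lambda\Big)\right]+o(1).
\]
\item For least squares, all $m\ge1$ and all $0<\lambda\le\kappa^2$,
\[
\frac{\kappa^2C_y^2}{2\lambda}\big(L-\log(2+5L)\big)\le W_m\le\frac{\kappa^2C_y^2}{2\lambda}\,L .
\]
\end{enumerate}
\end{theorem}

The pair $(\varphi'(0)^2,\varphi''(0))$ equals $(C_y^2,1)$ for least squares, $(\frac14,\frac14)$ for the logistic loss and $(1,0)$ for the hinge loss. In the last case (ii) takes the form known for mean estimation \citep{TW00,AABR09}. Part (iii) shows that the leading term remains sharp when $\lambda$ decreases with $m$, as long as $\lambda m/\kappa^2\to\infty$.

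\medskip
\bpf (i) The sequence is a schedule for every $m$, because $\frac1{t-1}\ge\frac1t+\frac1{t^2}$. Apply Theorem~\ref{th:upper} and \eqref{eq:D}. For least squares, compare the sum with an integral. For the logistic loss, $\varphi(v)\ge\varphi(0)-v/2$ gives $D(c)\le c/8$.

For (ii) and (iii), consider a tight schedule and put $b_t=1/(\lambda c_t)$. Then $b_m=m$, $b_t/b_{t-1}=1+\nu_t^2/b_t$ and
\[
0\le b_t-b_{t-1}=\frac{\nu_t^2b_t}{b_t+\nu_t^2}\le\frac{b_t}{b_t+1}.
\]
Hence $\max(t,b_0)\le b_t\le b_0+t$, and summing over $t$ gives
\begin{equation}\label{eq:b0}
b_0=\sum_{t=1}^m\Big(1-\nu_t^2+\frac{\nu_t^4}{b_t+\nu_t^2}\Big)\ge\sum_{t=1}^m\frac1{b_0+t+1}.
\end{equation}
As $m\to\infty$ this forces $b_0\to\infty$, and so $\sum_tb_t^{-2}\to0$.

(ii) We use two tight schedules. One is the optimal schedule of Proposition~\ref{prop:kkt}. The other is the greedy schedule, defined backwards by $\nu_t=\nu^\circ(c_t)$. By \eqref{eq:D}, $\sum_tD(c_t)$ is at most $W_m$ for the first and at least $W_m$ for the second. It suffices to prove the expansion for both sums.

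For the greedy schedule, take $\alpha_t,p_t,v_t,v_t'$ from the one-round problem with $c=c_t$, so that $v_t\le\bs c_t$. For the optimal schedule, \eqref{eq:u} gives $v_t\le\|u_m\|\le\bs(\sum_jc_j^2)^{1/2}$. In both cases $\max_tv_t\to0$, and $v_t'=\nu_t(v_t-c_t\alpha_t)\in[0,v_t]$. All estimates below are uniform in $t$.

Let $\beta=\varphi''(0)$. For large $m$, Proposition~\ref{prop:kkt}(iv) and the mean value theorem give
\[
(1-\nu_t)p_t=\varphi'(v_t)-\varphi'(v_t')=(\beta+o(1))\big((1-\nu_t)v_t+\nu_t^2c_tp_t\big).
\]
Here $p_t\to-\varphi'(0)>0$. We deduce first that $1-\nu_t=O(c_t)$, and then that $1-\nu_t=(\beta+o(1))c_t$. Let $\Theta=\sum_{t=1}^m1/b_t$. By \eqref{eq:b0} and $\sum_tb_t^{-2}\to0$,
\[
b_0=\Big(1+\frac{2\beta}\lambda+o(1)\Big)\Theta,\qquad
\log\frac m{b_0}=\sum_t\log\Big(1+\frac{\nu_t^2}{b_t}\Big)=\Theta+o(1).
\]
Thus $\Theta+\log\Theta=\log m-\log(1+2\beta/\lambda)+o(1)$. In particular $\Theta\sim\log m$, and so
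\[
\Theta=\log m-\log\log m-\log(1+2\beta/\lambda)+o(1).
\]
Since $D(c)=\varphi'(0)^2c/2+O(c^2)$ as $c\to0$, we have $\sum_tD(c_t)=\varphi'(0)^2\Theta/(2\lambda)+o(1)$, as required.

(iii) The upper bound follows from (i) and Theorem~\ref{th:exact}. For the lower bound, scale so that $C_y=1$ and use the optimal schedule. By \eqref{eq:examples},
\[
\Delta(c,\nu)\ge\frac{1-\nu}{2(1+\nu)}\ge\frac{1-\nu^2}8 .
\]
The identity in \eqref{eq:b0} then gives $b_0\le8W_m+\log(1+m)$. For $\lambda\le1$ we have $\lambda\log(1+m)\le L$, so $\lambda b_0\le5L$. Finally,
\[
W_m\ge\sum_{t=1}^mD(c_t)\ge\frac12\sum_{t=1}^m\frac1{1+\lambda(b_0+t)}\ge\frac1{2\lambda}\log\frac{1+\lambda m}{1+\lambda+\lambda b_0},
\]
and the last denominator is at most $2+5L$. \epf

\section{Conclusion}

For the usual regression and classification losses, we have found the best cumulative error bound that holds for all operator-valued kernels with a given bound $\kappa$. The result is exact at every horizon and for every $\lambda>0$, and it does not depend on the output space. A gradient method of the ONORMA type attains it, so matrix inversion brings no gain in the worst case.

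Three questions are not settled here. A particular kernel, for instance one of small rank, may allow regret below $W_m$. For losses outside Hypotheses~\ref{hyp:form} and~\ref{hyp:shape}, such as the multinomial logistic loss, we have only the upper bound of Theorem~\ref{th:upper}. We have also not considered truncation of the kernel expansion.

\end{document}
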